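\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\numberwithin{equation}{section}

\begin{document}
\title{Power law tails from additive information measures -- a construction and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is proved that an additive and isotropic information measure, depending on finitely many derivatives of the density, can give the one dimensional ideal gas equilibria with momentum tails $|x|^{-q}$. Any $q>3$ and any compact interval of positive temperatures can be prescribed, and the equilibria are global maximizers on the whole line. The measure is smooth and contains the Boltzmann-Gibbs-Shannon term with any prescribed nonnegative coefficient. When that coefficient is zero, it is a polynomial in the logarithmic derivatives. Concavity is impossible in such an example: if a continuously differentiable, additive and isotropic measure of order $k$ has a concave entropy density in every dimension, then every equilibrium of this gas has tail probabilities at most $C\exp(-cR^{1/k})$.
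\end{abstract}

\maketitle

\section{Introduction}

In the approach of Jaynes \cite{Jay}, equilibrium is the distribution of largest uncertainty that is compatible with the constraints. The Boltzmann-Gibbs-Shannon measure and a constraint on the kinetic energy lead to the Maxwell distribution. To obtain a power law from the same constraint, one has to change the information measure.

The familiar changes give up part of its structure. The entropy of Tsallis \cite{Tsa} is not additive. That of R\'enyi \cite{Ren} is not the mean of a local quantity. Gorban, Karlin and \"Ottinger \cite{GK,GKO} obtain long tails by including a Burg term, which is an average over a fixed reference distribution and is additive only after summation. The generalized Fisher informations of \cite{LYZ,Ber} have power law extremals, but they contain powers of the density that destroy pointwise additivity.

V\'an \cite{Van} proposed to keep the ordinary mean and pointwise additivity, and to admit derivatives of the density. He proved that, at first order, isotropy leaves only the Shannon and Fisher terms. He also gave additive terms of second order, and reported power law tails for the one dimensional ideal gas. These tails belong to numerical solutions of the Euler-Lagrange equation with an entropy current at the boundary. They are not maximizers on the whole line, where a Gaussian has both the largest Shannon entropy and the smallest Fisher information at given energy. Higher derivatives were excluded by an axiom in the related characterization of Parwani \cite{Par}. They were studied on the line, without a requirement of additivity, by Lions and Toscani \cite{LT} and by Bobkov \cite{Bob}. To our knowledge it has remained undecided whether any measure satisfying V\'an's requirements has power law maximizers.

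We show that such measures exist and that they cannot be concave. The second section formulates the requirements at arbitrary order. The third constructs the measures. Their equilibria carry a faint ripple of increasing frequency, from which a polynomial in the derivatives recovers the momentum. The fourth section bounds the tails for concave measures. Throughout, the measures are defined in all dimensions, while the gas is one dimensional, as in \cite{Van}.

\section{Weakly nonlocal information measures: arbitrary order}

A measure of order $k\ge1$ is a sequence of continuously differentiable functions $s_n(f,\nabla f,\dots,\nabla^kf)$, one for each dimension $n$, defined for $f>0$ and all values of the derivatives. We consider three properties.
\begin{enumerate}
\item {\em Isotropy}. Each $s_n$ is invariant under $O(n)$.
\item {\em Additivity}. For positive functions of separate variables, $s_{n_1+n_2}[f_1f_2]=s_{n_1}[f_1]+s_{n_2}[f_2]$ at every point.
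\item {\em Concavity}. Each entropy density $fs_n$ is a concave function of $(f,\dots,\nabla^kf)$.
\end{enumerate}

Regard $s_n$ as a function of $f$ and of the ratios $\mu=(\partial^\alpha f/f)$. A constant can be moved from one factor of a product to the other, so additivity gives $s_n(f,\mu)-s_n(1,\mu)=s_1(f,0)-s_1(1,0)$. This continuous function of $f$ turns products into sums. Therefore
\begin{equation}
s_n=-\kappa\ln f-\sigma_n ,
\end{equation}
where $\sigma_n$ is additive and depends only on the ratios. We call $\kappa$ the Shannon coefficient, and omit the index $n$ when it is clear.

On the line put $u_l=(\ln f)^{(l)}$. The words even and odd, applied to functions of these variables, refer to the reflection $u_l\mapsto(-1)^lu_l$.

\begin{lemma}\label{ext}
Let $\sigma(u_1,\dots,u_k)$ be smooth, even, and polynomial of degree at most two in $u_1$. Then $\sigma=\sigma_1$ for a smooth, additive and isotropic sequence $\sigma_n$ of order $k$. If $\sigma$ is a polynomial, so are the $\sigma_n$.
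\end{lemma}

{\em Proof.} For $u=\ln f$ on $\mathbb R^n$ consider the vectors $w_i=\nabla\Delta^iu$, $i\ge0$, and the symmetric matrices
$$\nabla^2\Delta^{i-1}u,\qquad (w_j\cdot\nabla)\nabla^2\Delta^{i-1}u,\qquad i,j\ge1 .$$
Keep those of order at most $k$, and call the matrices $T=(T_1,\dots,T_m)$. All these objects are equivariant, and for a product of functions they split into the corresponding blocks.

For $n=1$ the matrices are $u_{2i}$ and $u_{2i+1}u_{2j+1}$, which generate the even polynomials in $u_2,\dots,u_k$. By Schwarz's theorem \cite{Sch}, every smooth even function of $u_2,\dots,u_k$ is a smooth function of these generators. An odd function is a combination of $u_3,u_5,\dots$ with even coefficients. Thus $\sigma=\Phi(T)+\sum_{i\ge0}u_{2i+1}u_1\Phi_i(T)$, and we set
$$\sigma_n=\operatorname{Tr}\Phi(T)+\sum_{i\ge0}w_i\cdot\Phi_i(T)w_0 .$$
In a polynomial the matrices are substituted in any fixed order. For a smooth function we use a localized Weyl calculus \cite{And},
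$$\Phi(T)=\operatorname{Re}\sum_l\chi_l(T_1^2+\dots+T_m^2)\int\widehat{\Phi^l}(\tau)e^{\ii\tau\cdot T}d\tau .$$
Here $(\chi_l)$ is a locally finite smooth partition of unity on $\mathbb R$ with compact supports, and $\Phi^l\in C_c^\infty$ equals $\Phi$ wherever $\chi_l(|\cdot|^2)\ne0$. Both substitutions are smooth, commute with orthogonal conjugation and with direct sums, and give the usual value for $n=1$. $\square$

Now consider the one dimensional ideal gas, with momentum $x$ and energy $x^2$. A density $g$ on $\mathbb R$ is {\em admissible} if it is positive, of class $C^k$, and $x^2g$, $g\ln g$ and $g\sigma$ are integrable. An {\em equilibrium} at inverse temperature $\beta>0$ is an admissible density maximizing $\int gs_1-\beta\int x^2g$. Equivalently, it minimizes
\begin{equation}
\mathcal F_\beta(g)=\int g\,(\kappa\ln g+\sigma+\beta x^2)\,dx .
\end{equation}

Let $f$ be an equilibrium and $\alpha=\mathcal F_\beta(f)$. Let $c_j(x)$ be the partial derivative of $f\sigma$ with respect to $f^{(j)}$, and put $P_x(z)=\sum_{j=0}^kc_j(x)z^j$. Varying $f$ to $f(1+\varepsilon h)$ and normalizing gives
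\begin{equation}\label{EL}
\int\big[P_x(\partial)(fh)+fh\,(\kappa\ln f+\beta x^2-\alpha)\big]dx=0
\end{equation}
whenever $h\in C^k$ and $h'$ has compact support.

It follows that {\em the functions $u_1,\dots,u_k$ of an equilibrium cannot all be bounded.} Otherwise the $c_j$ are bounded and $\ln f=O(1+|x|)$. Taking for $fh$ a fixed bump translated to $R$, we would get $\beta R^2=O(R)$. In particular an exact Tsallis distribution $C(1+ax^2)^{-q/2}$ is never an equilibrium. Some fine structure in the tail is necessary.

\section{Power law tails in the canonical ensemble}

\begin{theorem}\label{A}
Let $q>3$, $\kappa\ge0$ and $0<\beta_1<\beta_2$. There is a smooth, additive and isotropic measure of finite order, with Shannon coefficient $\kappa$, such that for every $\beta\in[\beta_1,\beta_2]$ the one dimensional gas has an equilibrium, and for every equilibrium $f$ the function $|x|^qf(x)$ has finite positive limits at $\pm\infty$.

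The equilibrium energy is a strictly decreasing function of $\beta$ on this interval. If $\kappa>0$, the equilibrium is unique. If $\kappa=0$, the measure is a polynomial in the derivatives of $\ln f$.
\end{theorem}

The condition $q>3$ is the condition of finite energy. The proof occupies this section. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The distributions}

Put $\gamma=q/2$ and $t=1+x^2$. Let $h^{(0)}$ and $h^{(1)}$ be the densities proportional to $t^{-\gamma}$ and $t^{-\gamma-1}$, and let
$$h_\lambda=\tfrac{2+\lambda}4h^{(0)}+\tfrac{2-\lambda}4h^{(1)},\qquad E(\lambda)=\int x^2h_\lambda=E_0+E_1\lambda .$$
The two second moments are $1/(q-3)$ and $1/(q-1)$, so $E_1>0$. For real $\lambda,\omega,\varphi$ with $\lambda^2+\omega^2=1$ define
$$\theta(x)=x^6+\lambda x^4+\omega x^2,\qquad F_j=t^{-\gamma+\ii j}e^{\ii j\theta}\quad(j=-1,0,1),$$
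\begin{equation}\label{fam}
f=h_\lambda+\varepsilon\operatorname{Re}\big[e^{\ii\varphi}\partial^4(t^{-20}F_1)\big]=\sum_je^{\ii j\varphi}r_jF_j .
\end{equation}
Here $r_0=h_\lambda/F_0$ and $r_{\pm1}=\frac\varepsilon2\partial^4(t^{-20}F_{\pm1})/F_{\pm1}$ belong to $\mathbb C[x,1/t,\lambda,\omega]$. The expansion of $r_{\pm1}$ at infinity begins with $\frac\varepsilon26^4x^{-20}$. No $r_j$ vanishes identically in $x$, even when $\lambda,\omega$ take values in an extension field of $\mathbb C$.

For real parameters $r_0$ is bounded below by a positive constant. Fix $\varepsilon>0$ so small that $|f-h_\lambda|\le h_\lambda/2$. Each member of the family (\ref{fam}) is then an even positive density with energy $E(\lambda)$ and tail $C(\lambda)|x|^{-q}$. Uniformly in the parameters,
\begin{equation}\label{score}
f'/f=h_\lambda'/h_\lambda+O(|x|^{-15}).
\end{equation}

\subsection{Recovering the momentum from the derivatives}

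Put $a_j=e^{\ii j\varphi}F_j/f$, so that
\begin{equation}\label{rel}
\sum_jr_ja_j=1,\qquad a_1a_{-1}=a_0^2 .
\end{equation}
Let $\mathcal A$ be the complex algebra generated by the functions $x,\lambda,\omega,1/t,a_{-1},a_0,a_1$. They are analytic on the connected manifold of all $(x,\lambda,\omega,\varphi)$, so $\mathcal A$ is an integral domain. It contains $u_1=f'/f$ and is closed under $\partial_x$.

\begin{lemma}\label{read}
The algebra $\mathcal A$ equals its subalgebra $\mathcal R=\mathbb C[u_2,u_3,\dots]$.
\end{lemma}

In control theory this kind of property is called algebraic observability \cite{Son}. Primitive element theorems for differential fields \cite{Pog} give rational expressions, whereas we need polynomial ones.

{\em Proof.} Put $\Theta(y)=\theta(x+y)-\theta(x)$. Expanding $e^{-u_1y}f(x+y)/f(x)$ gives an identity in $\mathcal A[[y]]$:
\begin{equation}\label{ser}
\exp\sum_{l\ge2}\frac{u_ly^l}{l!}=\sum_ja_j\,r_j(x+y)\,G_j(y),
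\end{equation}
where
$$G_j(y)=\Big(\frac{t(x+y)}{t(x)}\Big)^{\ii j-\gamma}e^{\ii j\Theta(y)-u_1y}.$$
The coefficients of $y^5,y^4,y^2$ in $\Theta$ are
\begin{equation}\label{coef}
6x,\qquad15x^2+\lambda,\qquad15x^4+6\lambda x^2+\omega .
\end{equation}
We will map (\ref{ser}) into various fields $\mathbb K\supset\mathbb C$. By (\ref{rel}), the image of $a_1$ or of $a_{-1}$ is nonzero. The two cases are symmetric, and we always suppose $a_1\ne0$.

We need a separation rule. Let $\Psi_1,\dots,\Psi_m$ be nonzero formal Laurent series whose logarithmic derivatives lie in $\mathbb K(y)$. Call the polynomial part of $\Psi_i'/\Psi_i$ the type of $\Psi_i$. If the type of $\Psi_1$ differs from all the others, then $\Psi_1$ is a $\mathbb K(y)$-linear combination of $\sum\Psi_i$ and its derivatives. Indeed, $\partial_y-\Psi_m'/\Psi_m$ removes the last term and multiplies the others by rational functions. The multiplier of $\Psi_1$ is nonzero, and the surviving terms keep their types, so induction applies. The $G_j$ have the distinct types $\ii j\Theta'-u_1$. In particular they are linearly independent over $\mathbb K(y)$.

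{\em Step 1: $\mathcal A$ is integral over $\mathcal R$.} Suppose not. Then a valuation ring $O$ of the fraction field of $\mathcal A$ contains $\mathcal R$ but not $\mathcal A$ \cite[Cor.~5.22]{AM}. Let $\varrho$ be a generator of $\mathcal A$ with the most negative valuation. The formula
$$|a|=\inf\{2^{m/n}:a^n\in\varrho^mO,\ m\in\mathbb Z,\ n\ge1\}$$
defines a multiplicative non-Archimedean seminorm on $\mathcal A$. It is at most 1 on $\mathcal R$, equals 1 on $\mathbb C\setminus\{0\}$, and has $|\varrho|=2$. Divide by its kernel, take fractions and complete, obtaining a valued field $\mathbb K$.

Let $\mathcal B\subset\mathbb K[[y]]$ be the ring of series with bounded coefficients. The supremum of the absolute values of the coefficients is a multiplicative norm (the Gauss norm), and differentiation does not increase it. Hence logarithmic derivatives in $\operatorname{Frac}\mathcal B$ have norm at most 1.

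The left side of (\ref{ser}) has norm 1. The separation rule gives $G_1\in\operatorname{Frac}\mathcal B$. Therefore
$$\ii\Theta'-u_1=\frac{G_1'}{G_1}-(\ii-\gamma)\frac{t'(x+y)}{t(x+y)}$$
has norm at most 1. By (\ref{coef}), $|x|,|\lambda|,|\omega|\le1$, and then $|u_1|\le1$.

Suppose $|t|<1$. Then $t(x+y)$ has a simple zero $y_0=\pm\ii-x$ with $|y_0|<1$. Elements of $\mathcal B$ can be expanded around $y_0$, so logarithmic derivatives in $\operatorname{Frac}\mathcal B$ have integer residues there. But $G_1'/G_1$ has residue $\ii-\gamma$. Thus $|t|=1$.

Now all coefficients of $r_j(x+y)G_j$ have absolute value at most 1. If $\max|a_j|>1$, divide (\ref{ser}) by a largest $a_j$ and pass to the residue field. This gives a nontrivial linear relation among the $G_j$ over that field's rational functions, which is impossible. So every generator has absolute value at most 1, contradicting $|\varrho|=2$.

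{\em Step 2: $\mathcal R$ separates points.} Let two homomorphisms $\mathcal A\to\mathbb C$ agree on $\mathcal R$. The two right sides of (\ref{ser}) are equal. By the separation rule, the type $\ii\Theta'-u_1$ from the first must occur in the second, necessarily with $j=1$. By (\ref{coef}) the values of $x,\lambda,\omega$ agree, and hence those of $u_1$. Linear independence shows that the $a_j$ agree too.

{\em Step 3: $\mathcal R$ separates tangent vectors.} Let a derivation of $\mathcal A$ at a complex point, denoted by a dot, vanish on $\mathcal R$. Then (\ref{ser}) gives
$$\sum_j(\dot a_j+a_jL_j)\,r_j(x+y)G_j=0,$$
where $L_j\in\mathbb C(y)$ is the logarithmic variation of $r_j(x+y)G_j$. Each bracket must vanish, so $L_1$ is constant. The leading coefficient of $r_1$ does not depend on the parameters, so $L_1=\ii\dot\Theta-\dot u_1y+O(1)$ at $y=\infty$. By (\ref{coef}), $\dot x=\dot\lambda=\dot\omega=\dot u_1=0$. Then all $L_j$ and all $\dot a_j$ vanish.

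By Step 1, $\mathcal A$ is a finite $\mathcal R$-module, and $\mathcal R$ is finitely generated by the Artin-Tate lemma \cite[Prop.~7.8]{AM}. The corresponding map of affine varieties is finite and surjective. A finite bijective map that is injective on all tangent spaces is an isomorphism \cite[Thm.~14.9]{Har}. $\square$

\subsection{A local formula for the energy}

On the family (\ref{fam}) define
$$M_1=\frac1{f(x)}\int_x^\infty yf(y)\,dy,\qquad M_2=\frac1{f(x)}\int_x^\infty(y^2-E(\lambda))f(y)\,dy .$$
The first is the Stein kernel of $f$ \cite{Ste}. Both belong to $\mathcal A$. For the ripple this follows by integration by parts, and $xh_\lambda$ is integrated directly. The function $(x^2-E)h_\lambda$ is a combination of $t^{1-\gamma}$, $t^{-\gamma}$ and $t^{-\gamma-1}$. Apply
$$(xt^{-s})'=(1-2s)t^{-s}+2st^{-s-1}$$
with $s=\gamma-1$ and $s=\gamma$. Only a multiple of $t^{-\gamma-1}$ remains, and it vanishes because the total integral is zero. The same formulas give, uniformly in the parameters,
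$$0<M_1=\frac{x^2}{q-2}+O(1),\qquad M_2=O(1+|x|^3).$$

By Lemma \ref{read}, for some $k$ there are real polynomials $X,\Lambda,V,M_1,M_2$ in $u_2,\dots,u_{k-1}$ whose values on the family are $x,\lambda,u_1,M_1,M_2$. From now on these letters denote the polynomials. All members of the family are even, so we may symmetrize to make $\Lambda,M_1$ even and $X,V,M_2$ odd.

Let $D$ be the total derivative, $Du_l=u_{l+1}$, and put $\mathcal D=D+u_1$. Along any positive function $g$ we have $(gY)'=g\,\mathcal DY$. The polynomials
\begin{gather*}
e_0=1-DX,\qquad e_1=\mathcal DM_1+X,\\
e_2=\mathcal DM_2+X^2-E(\Lambda)+2M_1e_0
\end{gather*}
vanish on the family and are affine in $u_1$. With $\xi=x-X$ and $B=M_2-2XM_1$, direct differentiation gives
\begin{equation}\label{div}
\big(g\,(2xM_1+B)\big)'=g\,\big(\xi^2+E(\Lambda)+2\xi e_1+e_2-x^2\big).
\end{equation}

Next we construct a penalty for leaving the family. Let $Z$ be the set of values of $\mathbf u=(u_2,\dots,u_k)$ on the family, and $J$ the ideal of real polynomials vanishing on $Z$. A real zero of $J$ defines a homomorphism $\mathcal A\to\mathbb C$ commuting with conjugation. Its values of $x,\lambda,\omega,a_0$ are real, and $a_{-1}=\bar a_1$. By (\ref{rel}), $|a_1|=|a_0|\ne0$, and the homomorphism is evaluation on the family for a suitable $\varphi$. So $Z$ is exactly the real zero set of $J$.

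Let $\Pi_0$ be the sum of the squares of a finite set of generators of $J$ and of their reflections. Put
$$\Pi=C_0(1+|\mathbf u|^2)^m\big(\Pi_0+(u_1-V)^2\big).$$
If a polynomial $e$ is affine in $u_1$ and vanishes on the family, it is an element of $J$ plus $u_1-V$ times a polynomial in $\mathbf u$. Hence $e^2\le\Pi$ for large $C_0,m$. If $p(\mathbf u)$ is continuous, semialgebraic and nonpositive on $Z$, then $p\le1+\Pi$ for large $C_0,m$. Indeed, $p/\Pi_0$ is continuous and semialgebraic on the closed set $\{p\ge1\}$, so it has polynomial growth \cite[Prop.~2.6.2]{BCR}.

We can therefore fix $C_0,m$ so that the squares of
$$e_1,\quad Xe_1,\quad e_2,\quad M_1e_0,\quad u_1-V,\quad X(u_1-V)$$
are at most $\Pi$, and so that
\begin{equation}\label{bds}
\begin{gathered}
\max\Big\{\Lambda^2,\ V^2,\ |XV|,\ -M_1,\ M_1-\frac{X^2}{q-2}\Big\}\le C+\Pi,\\
|B|+|B\,DX|\le C(1+|X|^3)+\Pi .
\end{gathered}
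\end{equation}
The next lemma shows that no current at infinity appears when (\ref{div}) is integrated.

\begin{lemma}\label{en}
Let $g$ be a positive $C^k$ density with $\int g(x^2+\Pi)<\infty$. Then $\int gX^2<\infty$ and
$$\int gx^2=\int g\,\big(\xi^2+E(\Lambda)+2\xi e_1+e_2\big).$$
\end{lemma}

{\em Proof.} Let $\chi$ be a smooth even cutoff, equal to 1 on $[-1,1]$, zero outside $[-2,2]$, and nonincreasing on $[0,\infty)$. For $R\ge1$ put $\chi_R=\chi(X/R)$ and $\psi(X)=X\chi_R$. Then $-C\le\psi'-\chi_R\le0$. Both $gM_1\psi$ and its derivative are integrable, so that derivative has integral zero. With (\ref{bds}) this gives
$$\int gX^2\chi_R=\int g\big(e_1\psi+M_1(1-e_0)\psi'\big)\le\frac1{q-2}\int gX^2\chi_R+C\int g(1+\Pi).$$
Since $q>3$, we get $\int gX^2<\infty$.

Now $gM_1$ and $(xgM_1)'=g(M_1+xe_1-xX)$ are integrable. Hence $xgM_1$ has limits at $\pm\infty$, and they are zero. By (\ref{div}), $(gB)'$ is integrable too. As $gB\chi_R$ is integrable,
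$$\Big|\int(gB)'\chi_R\Big|=\Big|\int gB\,DX\,\frac{\chi'(X/R)}R\Big|\le C\int_{|X|\ge R}g(1+X^2+\Pi)\longrightarrow0 .$$
So the left side of (\ref{div}) has integral zero. $\square$

\subsection{The measure}

Put $\beta_0=(\beta_1+\beta_2)/2$ and $\beta_*=\beta_2-\beta_1$, and define
$$\sigma_*=-\beta_0E_1\Lambda+\tfrac12\beta_*E_1\Lambda^2-(\beta_0-\beta_*\Lambda)e_2 .$$
Given $\beta\in[\beta_1,\beta_2]$, write $\beta=\beta_0-\beta_*\lambda$ with $|\lambda|\le1/2$. Let $\eta=\lambda-\Lambda$ and $\alpha_\beta=\beta E_0-\frac12\beta_*E_1\lambda^2$. For $g$ as in Lemma \ref{en},
\begin{align}
\int g(\sigma_*+\beta x^2)&=\alpha_\beta+\int g\big(\beta\xi^2+2\beta\xi e_1+\tfrac12\beta_*E_1\eta^2-\beta_*\eta e_2\big)\nonumber\\
&\ge\alpha_\beta+\int g\big(c_*(\xi^2+\eta^2)-C\Pi\big).\label{low}
\end{align}
Here $c_*=\min(\beta_1/2,\beta_*E_1/4)$, and $C$ does not depend on $\beta$. Equality holds for the members of the family with parameter $\lambda$.

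{\em The case $\kappa=0$.} Take $\sigma=\sigma_*+L\Pi$ with a large constant $L$. Since $|\sigma_*|\le C(1+\Pi)$, we have $\sigma\ge\Pi-C$. Thus Lemma \ref{en} applies to every admissible $g$, and
$$\mathcal F_\beta(g)\ge\alpha_\beta+\int g\big(c_*(\xi^2+\eta^2)+\Pi\big).$$
The members with parameter $\lambda$ attain the value $\alpha_\beta$, so they are equilibria. Any equilibrium $g$ has $\xi=\eta=\Pi=0$ everywhere. At each point $x$, therefore, $g'/g$ equals the logarithmic derivative at $x$ of some member with parameter $\lambda$. By (\ref{score}), $g/h_\lambda$ has finite positive limits at $\pm\infty$. By Lemma \ref{en} the energy of $g$ is $E(\lambda)$, which decreases strictly with $\beta$.

{\em The case $\kappa>0$.} Let $f_\lambda$ be the member with $\varphi=0$ and $\omega=\sqrt{1-\lambda^2}$. Choose a smooth map $\lambda\mapsto\hat\lambda$ from $\mathbb R$ to $[-\frac34,\frac34]$ that has bounded derivatives and is the identity on $[-\frac12,\frac12]$. Put
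$$U(x,\lambda)=\ln f_{\hat\lambda}(x),\qquad Q(x,\lambda)=e^{-U(x,\lambda)}\int_0^x\partial_\lambda e^{U(y,\lambda)}dy .$$
From (\ref{fam}), $U$ is bounded above, and $U_\lambda$ and the Hessian of $U$ are bounded. We have $Q_x+U_xQ=U_\lambda$. Also $|Q|\le C(1+|x|)$, because $\partial_\lambda e^U$ has integral zero on each half line.

Below, $U$, $Q$ and their partial derivatives are evaluated at $(X,\Lambda)$ unless arguments are shown. The expressions $e_3=U_x-u_1$ and $e_4=U_\lambda-\mathcal DQ$ vanish along $f_\lambda$ for $|\lambda|\le1/2$. Define
\begin{gather*}
H=U-1-Xu_1-\Lambda\,\mathcal DQ-e_3^2-e_4^2,\\
\sigma=\sigma_*-\kappa H+L\Pi .
\end{gather*}
By the choice of $\Pi$, for large $L$ we have $\sigma\ge\Pi+\kappa e_4^2/2-C$. For admissible $g$ it follows that $u_1$, $X$, $\Lambda$, $Q$ and $\mathcal DQ$ are square integrable against $g$. In particular
$$\int gxu_1=-1,\qquad\int g\,\mathcal DQ=0 .$$
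The Gibbs inequality, Taylor's formula and these two identities give
\begin{align*}
\int g\ln g&\ge\int g\,U(x,\lambda)\ge\int g\big(U+\xi U_x+\eta U_\lambda-C(\xi^2+\eta^2)\big)\\
&=\int g\big(U-1-Xu_1-\Lambda\,\mathcal DQ+\xi e_3+\eta e_4-C(\xi^2+\eta^2)\big)\\
&\ge\int g\big(H-C_*(\xi^2+\eta^2)\big).
\end{align*}
The constant $C_*$ does not depend on $\kappa,\beta_1,\beta_2$. All steps are equalities for $g=f_\lambda$, and the first is strict otherwise. If $\kappa C_*\le c_*$ and $L$ is large, combining this with (\ref{low}) shows that $f_\lambda$ is the unique equilibrium.

The condition $\kappa C_*\le c_*$ is removed by scaling. It holds for the interval $[\ell^2\beta_1,\ell^2\beta_2]$ when $\ell$ is large. Construct $\sigma$ for that interval and replace each $u_l$ by $\ell^lu_l$. The new functional at $\beta$, evaluated on $\ell^{-1}g(x/\ell)$, equals the old $\mathcal F_{\ell^2\beta}(g)$ minus $\kappa\ln\ell$.

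In both cases $\sigma$ is independent of $\beta$, smooth, even and quadratic in $u_1$. For $\kappa=0$ it is a polynomial. Lemma \ref{ext} extends it to all dimensions and completes the proof of Theorem \ref{A}.

\section{Weakly nonlocal information measures: the concave case}

\begin{theorem}\label{B}
Let a continuously differentiable measure of order $k$ be additive, isotropic and concave. For every equilibrium $f$ of the one dimensional gas at $\beta>0$ there are $c,C>0$ such that
$$\int_{|x|>R}f\,dx\le C\exp(-cR^{1/k}),\qquad R>0 .$$
In particular all moments of $f$ are finite.
\end{theorem}

Concavity gives $\kappa\ge0$ and makes each $\sigma_n$ a convex function of the ratios $\partial^\alpha f/f$. We first use high dimensions to constrain $\sigma_1$, and then estimate the tail from (\ref{EL}).

\subsection{Consequences of additivity and isotropy}

Identify the ratios with the linear functional $\mu(z^\alpha)=\partial^\alpha f/f$ on polynomials of degree at most $k$. We call any such functional with $\mu(1)=1$ a jet. The jet of a product is $\mu\otimes\nu$. The jet of $e^{a\cdot x}$ is evaluation at $a$, denoted by $\delta_a$. Let $P_\mu$ be the tangent polynomial at $\mu$. It is the unique polynomial of degree at most $k$ with
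$$\nu(P_\mu)\le\sigma(\nu)\ \text{ for all jets }\nu,\qquad\mu(P_\mu)=\sigma(\mu).$$
The polynomial $P_x$ in (\ref{EL}) is the tangent at the jet of $f$ at $x$.

\begin{lemma}\label{str}
Under the assumptions of Theorem \ref{B} there are constants $b_0\in\mathbb R$ and $b\ge0$ such that every one dimensional jet, with $m_j=\mu(z^j)$, satisfies
$$\mu(P_\mu')=b_0m_1-4b(m_3-m_1m_2),\qquad\sigma(\mu)-\mu(P_{\delta_0})\ge bm_2^2 .$$
The terms containing $b$ are absent if $k<4$.
\end{lemma}

For example, $\sigma=(\Delta f/f)^2-\Delta^2f/f$ has $b=1$.

{\em Proof.} We may use jets of order $\max(k,4)$, which does not change the tangent polynomials. A direction at $\mu$ is a functional $\eta$ with $\eta(1)=0$. As in the Hoeffding decomposition \cite{Hoe}, for directions $\eta_i$ at jets $\mu_i$ of any dimensions put
$$T_d(\eta_1,\dots,\eta_d)=(\eta_1\otimes\dots\otimes\eta_d)(P_{\mu_1\otimes\dots\otimes\mu_d}).$$
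This is symmetric by isotropy, and it vanishes for $d>k$. By additivity, it is unchanged when one more jet is appended both to the functional and to the base point.

Extend $T_d$ multilinearly to formal sums of directions at different jets. Such a sum $\sum\eta_l$ gives the same values as the single direction $\sum_l\mu_1\otimes\dots\otimes\eta_l\otimes\dots\otimes\mu_r$ at $\bigotimes\mu_l$. The tangent inequality for $\bigotimes(\mu_i+\eta_i)$ reads
\begin{equation}\label{tan}
\sum_{|S|\ge2}T_{|S|}(\eta_i:i\in S)\le\sum_i\big[\sigma(\mu_i+\eta_i)-\sigma(\mu_i)-\eta_i(P_{\mu_i})\big].
\end{equation}

Suppose the largest $d$ with $T_d\ne0$ is at least 3. By polarization, $T_d(\eta,\dots,\eta)\ne0$ for a single direction $\eta$. In (\ref{tan}) take $N$ directions $\epsilon_i\eta$, where $\epsilon_i=\pm1$ and $N^{-1/2}\sum\epsilon_i\to s$. Since $\prod(1+\epsilon_iz/\sqrt N)\to e^{sz-z^2/2}$, the left side is
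$$N^{d/2}\big(\mathrm{He}_d(s)\,T_d(\eta,\dots,\eta)/d!+o(1)\big).$$
The right side is $O(N)$, while the Hermite polynomial $\mathrm{He}_d$ takes both signs. This is a contradiction, so $T_d=0$ for $d\ge3$. Taking all $\epsilon_i=1$ now shows that $T_2$ is negative semidefinite. Moreover
\begin{equation}\label{pair}
P_{\otimes\mu_i}=\sum_iP_{\mu_i}(z_i)+\sum_{i<j}p_{\mu_i\mu_j}(z_i,z_j).
\end{equation}
Here $p_{\mu\nu}=P_{\mu\otimes\nu}-P_\mu-P_\nu$ is annihilated by $\mu$ in its first variable and by $\nu$ in its second.

Fix a jet $\mu$ in $\mathbb R^n$, a point $a$ and a unit vector $e\perp a$, and put $p=p_{\mu\mu}$. In $\mathbb R^{nN}$ let $\mathbf a=(a,\dots,a)$ and $\mathbf e=(e,\dots,e)/\sqrt N$. For real $\tau$ let
$$\nu=(1+2\tau)\delta_{\mathbf a}-\tau\delta_{\mathbf a+\mathbf e}-\tau\delta_{\mathbf a-\mathbf e}.$$
Rotating $\mathbf e$ to the first axis shows that $\sigma(\nu)-N\sigma(\delta_a)$ depends only on $\tau$.

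Apply the tangent inequality at $\mu^{\otimes2N}$ to $\nu\otimes(2\mu-\delta_a)^{\otimes N}$. The last $N$ factors turn (\ref{pair}) into
$$\Psi=\sum_iP_\mu(z_i)+\sum_{i<j}p(z_i,z_j)-N\sum_ip(z_i,a)+\text{const},$$
with $\Psi(\mathbf a)=2N\sigma(\mu)-Np(a,a)$. Taylor's formula gives
$$\Psi(\mathbf a+\mathbf e)+\Psi(\mathbf a-\mathbf e)-2\Psi(\mathbf a)=N(\partial_e\otimes\partial_e)p(a,a)+O(1).$$
Divide the inequality by $N$ and let $N\to\infty$. We find that $-\tau(\partial_e\otimes\partial_e)p(a,a)$ is bounded above independently of $\tau$. Therefore $(\partial_e\otimes\partial_e)p(a,a)=0$.

Now let $\mu$ be one dimensional, and let $\delta_a'$ denote differentiation at $a\in\mathbb R$. Use the last result for the jet $\mu\otimes\delta_0$, the point $(a,1)$ and $e$ parallel to $(1,-a)$. By (\ref{pair}) it says that
$$(\delta_a'\text{ at }\mu)-a\,(\delta_1'\text{ at }\delta_0)$$
is a null vector of $T_2$. As $T_2$ is semidefinite, this vector lies in its kernel. The $\delta_a'$ span all directions, and $\delta_a'(z^2)=2a$. Consequently there is $b\ge0$ with
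$$p_{\mu\nu}(z,w)=-2b\,\big(z^2-\mu(z^2)\big)\big(w^2-\nu(w^2)\big)$$
for all one dimensional $\mu,\nu$. For $k<4$ the degree forces $b=0$.

Isotropy implies that $\mu\otimes\delta_1$ annihilates $(z\partial_w-w\partial_z)P_{\mu\otimes\delta_1}$. This is the first assertion, with $b_0=P_{\delta_1}'(1)$. For the second, use (\ref{tan}) with all base points $\delta_0$, one direction $\eta=\mu-\delta_0$ and $N$ directions $-\eta/N$. The left side tends to $bm_2^2$. By differentiability, the right side tends to $\sigma(\mu)-\mu(P_{\delta_0})$. $\square$

\subsection{The tail estimate}

First we subtract the tangent at $\delta_0$. The function $f\sigma-P_{\delta_0}(\partial)f$ is nonnegative. Its integrals against expanding cutoffs are bounded, by integration by parts, so it is integrable. The same cutoffs show that $\int P_{\delta_0}(\partial)\phi=P_{\delta_0}(0)\int\phi$ whenever both integrands are integrable. For the variations used below, the subtraction therefore changes $\mathcal F_\beta$ only by a constant. Keeping the notation $\sigma,P_x,\alpha$ for the modified quantities, we have by Lemma \ref{str}
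\begin{equation}\label{flux}
\sigma\ge b(f''/f)^2\ge0,\qquad P_x'(\partial)f=W(\partial)f+4b\,f'f''/f ,
\end{equation}
where $W$ is a fixed polynomial.

Put $\rho=f(1+x^2+\sigma)$, an integrable function. For $R\ge4$ let $I=[R-1,R+1]$ and $I^*=[R-2,R+2]$. We prove three local bounds. They hold equally on the negative axis.

{\em The size of $P_x$.} Let $\zeta(x)=1/\cosh(x-R)$. By convexity and homogeneity of $f\sigma$, the normalization of $f+\varepsilon\zeta$ is admissible for $\varepsilon>0$. Minimality and monotone convergence of the difference quotients give
$$\int\big[P_x(\partial)\zeta+\zeta(\kappa\ln f+\beta x^2-\alpha)\big]\ge0 .$$
Let $|P_x|=\sum|c_j(x)|$. The numbers $\zeta^{(j)}/\zeta+\frac12\operatorname{sgn}c_j$, $0\le j\le k$, are bounded, and the one with $j=0$ is at least $\frac12$. The tangent inequality at the jet they define gives $P_x(\partial)\zeta+\frac12\zeta|P_x|\le C\zeta$. Since $\ln f\le f$, we obtain
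\begin{equation}\label{b1}
\int_I|P_x|\,dx\le CR^2 .
\end{equation}

{\em The higher derivatives of $P_x$.} Let $d\le k$ be the largest degree of a one dimensional tangent polynomial. Suppose $d\ge2$, and fix a tangent $P_*$ of degree $d$. From $P_*(\partial)f\le f\sigma$ we get $|P_*(\partial)f|\le2f\sigma-P_*(\partial)f$. Integrate against a cutoff $\chi$ that equals 1 on $I$ and is supported in $I^*$. This bounds $\|P_*(\partial)f\|_{L^1(I)}$ by $C\int_{I^*}f(1+\sigma)$. Absorbing the lower derivatives by interpolation, we get the same bound for $\|f^{(d)}\|_{L^1(I)}$.

For $j\le d-2$ and $0<\varepsilon\le1$, the Sobolev inequality on intervals of length $\varepsilon$ gives
$$\sup_I|f^{(j)}|\le C\big(\varepsilon\|f^{(d)}\|_{L^1(I)}+\varepsilon^{1-d}\|f\|_{L^1(I)}\big).$$
With $\varepsilon=R^{-2/d}$ the right side is at most $CR^{-2/k}\int_{I^*}\rho$. Together with (\ref{b1}),
\begin{equation}\label{b2}
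\sum_{j\ge2}\int_I|P_x^{(j)}(\partial)f|\le CR^{2-2/k}\int_{I^*}\rho .
\end{equation}
If $d\le1$, this holds trivially.

{\em The nonlinear term in (\ref{flux}).} Suppose $b>0$, and put $v=f'/f$. Multiply $(fv^3)'=3v^2f''-2fv^4$ by $\chi^4$ and integrate. Young's inequality gives $\int_Ifv^4\le C\int_{I^*}(f+f''^2/f)$. Hence, by (\ref{flux}),
\begin{equation}\label{b3}
b\int_I|f'f''/f|\le C\int_{I^*}\rho .
\end{equation}

Let $G(R)=\int_{|x|>R}\rho$. For $1\le\ell\le R$ choose a smooth $h$ with $0\le h\le1$, vanishing for $|x|\le R$ and equal to 1 for $|x|\ge R+\ell$, with $|h^{(j)}|\le C_j\ell^{-j}$. By the Leibniz rule, (\ref{EL}) becomes
$$\int hf(\sigma+\kappa\ln f+\beta x^2-\alpha)=-\sum_{j\ge1}\frac1{j!}\int h^{(j)}P_x^{(j)}(\partial)f .$$
On the right we move $W(\partial)$ onto $h'$, and sum (\ref{b2}) and (\ref{b3}) over intervals covering the support of $h'$. On the left, if $\kappa>0$, we use $f\ln f\ge-fw-e^{-w}$ with $w=\beta x^2/(2\kappa)$. For large $R$ the result is
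$$G(R+\ell)\le C\Big(\frac1\ell+\frac{R^{2-2/k}}{\ell^2}\Big)G(R-3)+Ce^{-cR^2}.$$
Choose $\ell=KR^{1-1/k}$, with $K$ so large that the coefficient of $G(R-3)$ is at most $1/2$. Starting from a large $R_0$, define
$$R_{n+1}=R_n+3+K(R_n+3)^{1-1/k}.$$
Then $n\le R_n\le C(n+1)^k$, and iteration gives $G(R_n)\le C2^{-n}$. Since $G$ is decreasing and $f\le\rho$, Theorem \ref{B} follows.

\section{Conclusions}

The proposal of \cite{Van}, to obtain power laws from additive and isotropic weakly nonlocal measures, can be carried out for the one dimensional gas once higher derivatives are admitted. Every exponent compatible with finite energy occurs, with global maximizers and a positive heat capacity. Two features of the example are unavoidable. The logarithmic derivatives of its equilibria are not all bounded, and its entropy density is not concave.

Several questions remain. The proof does not give the order of the measure explicitly, and it gives a polynomial $\sigma$ only when the Shannon term is absent. We do not claim that the exponent $1/k$ in Theorem \ref{B} is optimal, and we have not determined the equilibria in higher dimensions.

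\end{document}
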